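\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hh}{\mathcal H}
\newcommand{\T}{\mathcal T}

\title{A short solution of the double stopping problem\\ in a fishing model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An angler with a limited amount of time fishes at two places in turn, and decides when to move and when to leave. The catches form independent renewal--reward processes. The main theorem of Karpowicz and Szajowski says that the best leaving times for at most $K$ catches converge, as $K\to\infty$, to an optimal leaving time, and it identifies the value. We give a short, self-contained proof. Ties are resolved in favour of the shortest wait; without some convention the limit need not exist. The optimal waits then increase with $K$, and almost surely the angler leaves with the same fish for all large $K$. This replaces the argument based on the infinitesimal generator. We assume only that the inter-arrival distribution functions are continuous and that the utilities and costs are bounded and continuous. The same proof gives the optimal time to change place.
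\end{abstract}

\section{Introduction}

This note gives an elementary solution of the double stopping problem of Karpowicz and Szajowski~\cite{KS08}. Fishing problems go back to Starr~\cite{Sta}, and their history is surveyed by Ferguson~\cite{Fer}. The results of~\cite{KS08} are developed in detail by Karpowicz~\cite{Kar} and, for an extended model, by Karpowicz and Szajowski~\cite{KS11}.

In the model, fishing is allowed until time $t_0$. At place $i\in\{1,2\}$ the times between successive catches (also called claims) are $S_{i,1},S_{i,2},\ldots>0$, and the weights of the fish are $X_{i,1},X_{i,2},\ldots\ge0$. These four sequences are independent and each is i.i.d. The distribution function $F_i$ of $S_{i,1}$ is continuous, and $N_i(t)$ counts the catches in the first $t$ units of time spent at place $i$. The utility $g_i:[0,\infty)\to[0,G_i]$ and the cost $c_i:[0,t_0]\to[0,C_i]$ are continuous. These assumptions hold throughout. We do not need the further hypotheses of~\cite{KS08} that $F_2$ has a density, that $F_2(t_0)<1$, and that the costs are differentiable.

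If the angler moves at time $s$, the total weights at times $s$ and $t\ge s$ are
\[
M_s=\sum_{n=1}^{N_1(s)}X_{1,n},\qquad M_t^s=M_s+\sum_{n=1}^{N_2(t-s)}X_{2,n}.
\]
With $w_1(m,s)=g_1(m)-c_1(s)$ and $C=C_1+C_2$, the payoff for leaving at $t\ge s$ is
\[
Z(s,t)=\begin{cases}
w_1(M_s,s)+g_2(M_t^s-M_s)-c_2(t-s)&\text{if }t\le t_0,\\
-C&\text{if }t>t_0.
\end{cases}
\]
In particular $Z\ge -C$.

\section{The optimization problem}

Let $\F_t$ be generated by the times and weights of the catches at the first place up to time $t$, and let $\T$ be the set of finite stopping times of this filtration. Let $s\in\T$, for instance a constant. The set $\T^s$ consists of the times $s+\theta$, where $\theta$ is a stopping time of the filtration generated at time $t$ by $\F_s$ and the catches in the first $t$ units of time at the second place. Put
\[
T_{2,n}=s+S_{2,1}+\dots+S_{2,n},\qquad M_n^s=M^s_{T_{2,n}},\qquad
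\F_{s,n}=\F_s\vee\sigma(S_{2,k},X_{2,k}:k\le n).
\]
The problem is to attain
\[
\sup_{\tau_1\in\T}\ \sup_{\tau_2\in\T^{\tau_1}}EZ(\tau_1,\tau_2).
\]
As in~\cite{KS08}, we first find the best conditional payoff $J(s)$ after a move at $s$, and then stop the process $J$.

The solution in~\cite{KS08,Kar,KS11} builds on Boshuizen and Gouweleeuw~\cite{BG} and Ferenstein and Sieroci\'nski~\cite{FS}. It derives a recursion for essential suprema, converts it into a recursion for functions, and applies the contraction principle. The passage to infinitely many claims uses the generator of the process (time, weight, time since the last catch) and Dynkin's formula. Repeating this for the first stop requires one-sided differentiability of the value of the second. Among the general results, those of Gugerli~\cite{Gug} (see also~\cite{SDG}) compute the value for piecewise deterministic processes with a jump rate by iterating a one-jump operator. Kobylanski, Quenez and Rouy-Mironescu~\cite{KQR} obtain optimal multiple stopping times from the theory of Snell envelopes. Chen, Guo and Liao~\cite{CGL} treat semi-Markov processes on a finite horizon, but allow stopping only at jumps.

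We keep the one-jump operator and the approximation by rules with at most $K$ claims from this earlier work. For fixed $K$, the usual telescoping argument of dynamic programming makes essential suprema unnecessary. The main simplification is in the limit: \emph{the number of fish caught by the $K$-th rule is almost surely constant for large $K$}. The payoffs therefore converge path by path, and no generator, continuous-time martingale or derivative is needed.

The tools are classical. Lemma~\ref{rep} is the representation of stopping times found in Br\'emaud~\cite{Bre}, and we include its short proof. Lemma~\ref{mono} uses the increasing differences argument of Topkis~\cite{Top}. The absence of ties in the proof of Theorem~\ref{infinite} is an elementary form of quasi-left-continuity. Limits of finite-stage optimal policies were studied in general by Sch\"al~\cite{Sch}. No result of the cited works is used in the proofs.

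\section{Construction of the optimal second stopping time}

We solve a problem for one place with a general reward, so that the solution can serve for both stops. Let $(S_k,X_k)$, $k\ge1$, be independent copies of $(S,X)$, where $X\ge0$ and $S>0$ has a continuous distribution function $F=1-\bar F$. Put
\[
T_k=S_1+\dots+S_k,\qquad A_k=X_1+\dots+X_k,\qquad N(t)=\max\{k\ge0:T_k\le t\}.
\]
After discarding a null set, $T_k\to\infty$ everywhere. Let $\G_0$ be a $\sigma$-field independent of the whole sequence, and let the horizon $h\in[0,t_0]$ be $\G_0$-measurable. The reward at time $t\le h$ is
\[
W_t=w(A_{N(t)},t),
\]
where $w$ is bounded and continuous on $[0,\infty)\times[0,t_0]$.

Set $\G_k=\G_0\vee\sigma(S_i,X_i:i\le k)$. Let $\Hh_t$ be generated by $\G_0$ and the events $\{T_i\le t,\ (T_i,X_i)\in I\}$ with $i\ge1$ and $I$ Borel. Denote by $\Theta_n$ the set of $(\Hh_t)$-stopping times $\theta$ with $T_n\le\theta\le T_n\vee h$. The state at the $k$-th catch is $\xi_k=(A_k,T_k,h-T_k)$. When $T_k\le h$, it lies in
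\[
D=\{(a,b,c)\in[0,\infty)^3:b+c\le t_0\}.
\]

\subsection{Fixed number of claims}

After each catch, a stopping time amounts to a decision on how long to wait for the next one.

\begin{lemma}\label{rep}
Let $\theta\in\Theta_n$ and $k\ge n$. Then $\Lambda_k=\{T_k\le\theta\le h\}\in\G_k$, and there is a $\G_k$-measurable $R_k$ such that
\begin{equation}\label{wait}
0\le R_k\le h-T_k,\qquad \theta\wedge T_{k+1}=(T_k+R_k)\wedge T_{k+1}\qquad\text{on }\Lambda_k.
\end{equation}
\end{lemma}

\begin{proof}
On $\{q<T_{k+1}\}$ every event of $\Hh_q$ agrees with an event of $\G_k$, since this is true of the generating events. For each rational $q\ge0$ choose $V_q\in\G_k$ that agrees there with $\{\theta\le q\}$. Then $\rho(\omega)=\inf\{q:\omega\in V_q\}$ is $\G_k$-measurable and $\rho\wedge T_{k+1}=\theta\wedge T_{k+1}$. Hence $\Lambda_k=\{T_k\le\rho\wedge h\}$, and we can take $R_k=(\rho\wedge h)-T_k$.
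\end{proof}

Let $B$ be the space of bounded continuous functions on $D$ with the supremum norm. We regard $w=w(a,b)$ as an element of $B$. For $x=(a,b,c)\in D$ write $x'=(a+X,b+S,c-S)$. For $\delta\in B$ and $0\le r\le c$ define
\[
Q\delta(x,r)=\bar F(r)\,w(a,b+r)+E[\delta(x');S\le r],\qquad
L\delta(x)=\max_{0\le r\le c}Q\delta(x,r).
\]
Since $P(S=r)=0$, bounded convergence shows that $Q\delta$ is jointly continuous. So the maximum is attained and $L\delta\in B$. Starting from $v_0=w$ and $r_0=0$, put
\[
v_j=Lv_{j-1},\qquad r_j(x)=\min\{r\in[0,c]:Qv_{j-1}(x,r)=v_j(x)\}.
\]
Then $\|v_j\|\le\|w\|$. A limit of maximizers is a maximizer, so the sets $\{r_j\le q\}$ are closed and $r_j$ is Borel. Outside $D$ we set $r_j=0$.

For $K\ge n$, consider the rule that waits at most $r_{K-k}(\xi_k)$ after the $k$-th catch:
\begin{equation}\label{rule}
\eta_{n,K}=\min\{k\ge n:r_{K-k}(\xi_k)<S_{k+1}\},\qquad
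\theta_{n,K}=T_k+r_{K-k}(\xi_k)\ \text{ on }\{\eta_{n,K}=k\}.
\end{equation}
As $r_0=0$, we have $\eta_{n,K}\le K$ and $\theta_{n,K}\le T_K$. The deadline $d_k=T_k+r_{K-k}(\xi_k)$ is at most $T_k\vee h$, and the rule continues only if $T_{k+1}\le d_k$. Hence $\theta_{n,K}\le T_n\vee h$. Also
$\{\theta_{n,K}\le t\}=\bigcup_{n\le k\le K}\{d_k\le t,\ N(d_k)=k\}\in\Hh_t$, so $\theta_{n,K}\in\Theta_n$.

\begin{theorem}\label{finite}
If $K\ge n$, $\theta\in\Theta_n$ and $\theta\le T_K$, then
\[
E[W_\theta\mid\G_n]\le v_{K-n}(\xi_n)\quad\text{a.s. on }\{T_n\le h\},
\]
with equality for $\theta=\theta_{n,K}$.
\end{theorem}

\begin{proof}
We work on $\Lambda_n=\{T_n\le h\}$. For $n\le k\le K$, let $U_k=v_{K-k}(\xi_k)$ on $\Lambda_k$ and $U_k=W_\theta$ otherwise. Then $U_n=v_{K-n}(\xi_n)$ and $U_K=W_\theta$. Let $k<K$. Off $\Lambda_k$ we have $U_{k+1}=U_k$. On $\Lambda_k$, by~\eqref{wait}, $U_{k+1}$ equals $w(A_k,T_k+R_k)$ if $S_{k+1}>R_k$, and $v_{K-k-1}(\xi_{k+1})$ otherwise. Since $(S_{k+1},X_{k+1})$ is independent of $\G_k$,
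\[
E[U_{k+1}\mid\G_k]=Qv_{K-k-1}(\xi_k,R_k)\le v_{K-k}(\xi_k)=U_k\quad\text{on }\Lambda_k.
\]
For $\theta=\theta_{n,K}$, \eqref{wait} holds with $R_k=r_{K-k}(\xi_k)$, which gives equality. Now condition the increments $U_{k+1}-U_k$ on $\G_n$ and add them.
\end{proof}

\subsection{Infinite number of claims}

An angler who is allowed more catches waits at least as long.

\begin{lemma}\label{mono}
The sequences $v_j$ and $r_j$ are nondecreasing in $j$.
\end{lemma}

\begin{proof}
We have $v_1\ge Qv_0(\cdot,0)=v_0$ and $L$ preserves order, so $v_j\ge v_{j-1}$. Clearly $r_1\ge r_0$. Fix $x\in D$ and $j\ge1$. For $0\le r<r_j=r_j(x)$,
\begin{align*}
Qv_j(x,r_j)-Qv_j(x,r)={}&\big[Qv_{j-1}(x,r_j)-Qv_{j-1}(x,r)\big]\\
&+E\big[(v_j-v_{j-1})(x');\,r<S\le r_j\big].
\end{align*}
The first term is positive because $r_j$ is the least maximizer, and the second is nonnegative. So $r$ does not maximize $Qv_j(x,\cdot)$, and $r_{j+1}(x)\ge r_j(x)$.
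\end{proof}

Let $v_\infty$ and $r_\infty$ be the pointwise limits. Define $\eta_n$ and $\theta_n$ by~\eqref{rule} with $r_\infty$ in place of every $r_{K-k}$. The argument following~\eqref{rule} gives $\eta_n\le n\vee N(h)<\infty$ and $\theta_n\in\Theta_n$.

\begin{theorem}\label{infinite}
For each $n\ge0$, $\theta_{n,K}\to\theta_n$ a.s. as $K\to\infty$. For every $\theta\in\Theta_n$,
\[
E[W_\theta\mid\G_n]\le v_\infty(\xi_n)=E[W_{\theta_n}\mid\G_n]\quad\text{a.s. on }\{T_n\le h\}.
\]
\end{theorem}

\begin{proof}
The variable $S_{k+1}$ has no atoms and is independent of $\xi_k$. So, almost surely, $r_\infty(\xi_k)\ne S_{k+1}$ for all $k$. The index $\eta_n$ is then determined by finitely many strict inequalities between $r_\infty(\xi_k)$ and $S_{k+1}$. They remain true with $r_{K-k}$ in place of $r_\infty$ once $K$ is large. Thus
\begin{equation}\label{stable}
\eta_{n,K}=\eta_n\quad\text{for all large }K,\quad\text{a.s.}
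\end{equation}
It follows that $\theta_{n,K}\to\theta_n$ and, on $\{T_n\le h\}$, that for large $K$
\[
W_{\theta_{n,K}}=w(A_{\eta_n},\theta_{n,K})\longrightarrow w(A_{\eta_n},\theta_n)=W_{\theta_n}.
\]
Also $\theta\wedge T_K=\theta$ for large $K$. Apply Theorem~\ref{finite} to $\theta_{n,K}$ and to $\theta\wedge T_K$, and use bounded convergence.
\end{proof}

Optimality is now proved. The next lemma characterizes the value and supplies the continuity needed for the first stop.

\begin{lemma}\label{fix}
The convergence $v_j\to v_\infty$ is uniform, and $v_\infty$ is the only fixed point of $L$ in $B$.
\end{lemma}

\begin{proof}
For $\delta,\tilde\delta\in B$ we have $|L\delta-L\tilde\delta|(x)\le E[\,|\delta-\tilde\delta|(x');S\le c\,]$. By induction,
\[
|L^j\delta-L^j\tilde\delta|(x)\le\|\delta-\tilde\delta\|\,P(T_j\le c).
\]
Taking $\delta=v_i$ and $\tilde\delta=v_0$, and letting $i\to\infty$, gives $\|v_\infty-v_j\|\le2\|w\|P(T_j\le t_0)\to0$. So $v_\infty\in B$. The case $j=1$ shows that $L$ is continuous, hence $Lv_\infty=v_\infty$. Letting $j\to\infty$ shows that any two fixed points coincide.
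\end{proof}

We return to the second place and to the notation of~\cite{KS08}. Given $s\in\T$, take
\begin{equation}\label{data}
(S_k,X_k)=(S_{2,k},X_{2,k}),\quad \G_0=\F_s,\quad h=(t_0-s)^+,\quad w(a,b)=g_2(a)-c_2(b).
\end{equation}
Write $v_j^{(2)}$, $0\le j\le\infty$, for the resulting functions; they do not depend on $s$. With $\Delta_2(a)=Eg_2(a+X)-g_2(a)$, Riemann--Stieltjes integration by parts gives
\begin{align*}
Q(w+\delta)(x,r)-w(a,b)={}&\int_0^r\big[\Delta_2(a)+E\delta(a+X,b+z,c-z)\big]\,dF_2(z)\\
&-\int_0^r\bar F_2(z)\,d_zc_2(b+z).
\end{align*}
The right side is the function $\phi_{2,\delta}(a,b,c,r)$ of~\cite{KS08}, where it is written with the hazard rate of $F_2$ and with $c_2'$. The iterates $y_{2,0}=0$, $y_{2,j}=\max_{0\le r\le c}\phi_{2,y_{2,j-1}}$ of that paper are therefore $v_j^{(2)}-w$, and the maximizers are the same. By Lemma~\ref{fix}, its fixed point $y_2$ is $v_\infty^{(2)}-w$. So its stopping times, formed with the least maximizers, and its value functions are
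\[
\tau_{2,n,K}^*=s+\theta_{n,K},\qquad
\gamma_j^{s,m}(\widetilde m,t)=\begin{cases}
w_1(m,s)+v_j^{(2)}(\widetilde m-m,t-s,t_0-t)&\text{if }t\le t_0,\\
-C&\text{if }t>t_0,
\end{cases}
\]
with $\gamma^{s,m}=\gamma_\infty^{s,m}$. The main theorem of~\cite[Section 3.2]{KS08} now follows.

\begin{theorem}\label{main}
Let $F_2$ be continuous, let the utilities and costs be bounded and continuous, and let $\tau_{2,n,K}^*$ be formed with the least maximizers. Then for every $s\in\T$ and $n\ge0$:
\begin{itemize}
\item[\rm(i)] the limit $\tau_{2,n}^*=\lim_{K\to\infty}\tau_{2,n,K}^*$ exists a.s., satisfies $\tau_{2,n}^*\le t_0$ on $\{T_{2,n}\le t_0\}$, and maximizes $E[Z(s,\tau)\mid\F_{s,n}]$ a.s. among all $\tau\in\T^s$ with $\tau\ge T_{2,n}$;
\item[\rm(ii)] $E[Z(s,\tau_{2,n}^*)\mid\F_{s,n}]=\gamma^{s,M_s}(M_n^s,T_{2,n})$ a.s.
\end{itemize}
Moreover, for $K\ge n$, $\tau_{2,n,K}^*$ is optimal among $\tau\in\T^s$ with $T_{2,n}\le\tau\le T_{2,K}$, and its conditional payoff is $\gamma_{K-n}^{s,M_s}(M_n^s,T_{2,n})$.
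\end{theorem}

\begin{proof}
Take $\tau_{2,n}^*=s+\theta_n$ and note that $\G_n=\F_{s,n}$. On $\{T_{2,n}>t_0\}$ every $\tau\ge T_{2,n}$ pays $-C$. Since $Z\ge-C$, replacing $\tau=s+\theta$ by $s+(\theta\wedge(T_n\vee h))$ never lowers the payoff, so we may assume $\theta\in\Theta_n$. On $\{T_{2,n}\le t_0\}$ we then have
\[
Z(s,s+\theta)=w_1(M_s,s)+W_\theta,\qquad \xi_n=(M_n^s-M_s,\,T_{2,n}-s,\,t_0-T_{2,n}),
\]
and $w_1(M_s,s)$ is $\G_0$-measurable. Apply Theorems~\ref{finite} and~\ref{infinite}.
\end{proof}

Theorem~\ref{main} spells out two points that are implicit in~\cite{KS08}. The bound $\tau_{2,n}^*\le t_0$ can hold only where $T_{2,n}\le t_0$. Also, convergence requires some rule for choosing among the maximizers.

\begin{example}
Let $g_2$ and $c_2$ be constant and $s<t_0$. Every $r\in[0,c]$ is a maximizer. Choose $r_j(a,b,c)=0$ for even $j$ and $r_j(a,b,c)=c$ for odd $j$. Then $\tau_{2,0,K}^*$ alternates between $s$ and $T_{2,1}\wedge t_0$, and has no limit.
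\end{example}

\begin{remark}
Any other Borel choice of maximizers for which $\theta_{n,K}$ converges a.s. also has an optimal limit. Indeed, Theorem~\ref{finite} does not use minimality. Define $\eta_n$ and $\theta_n$ from $r_\infty=\liminf_j r_j$. Almost surely $r_\infty(\xi_k)\ne S_{k+1}$ for all $k$. Then $\eta_{n,K}\ge\eta_n$ for large $K$, and $\theta_{n,K}\to\theta_n$ along a subsequence. So the limit is $\theta_n<T_{\eta_n+1}$, which gives~\eqref{stable}. The rest of the proof is unchanged.
\end{remark}

\section{Construction of the optimal first stopping time}

By Theorem~\ref{main} with $n=0$, the best conditional payoff after a move at $s\in\T$ is $J(s)=u(M_s,s)$ if $s\le t_0$, and $J(s)=-C$ otherwise, where
\[
u(m,s)=g_1(m)-c_1(s)+v_\infty^{(2)}(0,0,t_0-s).
\]
The function $u$ is bounded and continuous by Lemma~\ref{fix}, and $u\ge-C$ because $v_\infty^{(2)}\ge v_0^{(2)}\ge -C_2$. We may therefore replace the data~\eqref{data} by
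\[
(S_k,X_k)=(S_{1,k},X_{1,k}),\quad \G_0\text{ trivial},\quad h=t_0,\quad w=u.
\]
Let $v_\infty^{(1)}$ be the resulting value function and $\tau_1^*$ the resulting rule $\theta_0$. Let $\tau_2^*$ be the rule $\tau_{2,0}^*$ for $s=\tau_1^*$.

\begin{theorem}\label{double}
Let $F_1$ and $F_2$ be continuous, and let the utilities and costs be bounded and continuous. Then $\tau_1^*\le\tau_2^*\le t_0$ and
\[
EZ(\tau_1^*,\tau_2^*)=\sup_{\tau_1\in\T}\ \sup_{\tau_2\in\T^{\tau_1}}EZ(\tau_1,\tau_2)=v_\infty^{(1)}(0,0,t_0).
\]
\end{theorem}

\begin{proof}
The bounds hold by construction. For $\tau_1\in\T$ and $\tau_2\in\T^{\tau_1}$, Theorem~\ref{main}, the inequality $u\ge-C$ and Theorem~\ref{infinite} give, in turn,
\[
EZ(\tau_1,\tau_2)\le EJ(\tau_1)\le EJ(\tau_1\wedge t_0)\le v_\infty^{(1)}(0,0,t_0).
\]
All three are equalities for $(\tau_1^*,\tau_2^*)$.
\end{proof}

\section{Conclusions}

The passage from finitely to infinitely many claims rests on two facts. The least optimal waits increase with the number of catches allowed, and almost surely no fish arrives exactly at a limiting deadline. The argument takes a bounded continuous reward and returns a bounded continuous value. For this reason the solution for the second stop applies unchanged to the first, with no study of the derivatives of the value function.

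\end{document}
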